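\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MP}{\mathsf{MP}}
\newcommand{\LPR}{\mathsf{LPR}}
\newcommand{\ULPR}{\mathsf{ULPR}}
\newcommand{\PF}{\mathrm{PF}}

\title{Monotonic and Population Consistent Budget Division\\ with a Doubly Logarithmic Core Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For approval-based budget division with $n$ voters, Aziz, Lederer, Lu, Suzuki, and Vollen proved that the maximum payment rule is monotonic, satisfies ranked population consistency (RPC), and approximates average fair share (AFS) within a factor of $2$ and the core within a factor of $\Theta(\log n)$. We improve both ratios while keeping both axioms. For every fixed $\varepsilon>0$, we give a polynomial-time rule that satisfies monotonicity, RPC, the ordinal variant of RPC, $(\frac32+\varepsilon)$-AFS, and $O(\log\log n)$-core. Unlike the maximum payment rule, it is neither decomposable nor unanimous, but unanimity can be restored with an AFS ratio of $\frac85+\varepsilon$. We also prove a matching lower bound: if the number of candidates is unrestricted, every rule that satisfies RPC and its ordinal variant has a core approximation ratio of $\Omega(\log\log n)$.
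\end{abstract}

\section{Introduction}

Consider a university that splits a fund among student societies after asking each student which societies he approves. Large groups of like-minded students should be served in proportion to their size. A society should not lose money by winning a further supporter. And if separate votes on two campuses lead to similar outcomes, a joint vote should not overturn them. These three demands are known as fairness, monotonicity, and population consistency. How far can they be met together?

The Nash product rule satisfies the fairness axioms of \emph{average fair share} (AFS) and \emph{core} \citep{ABM}, but it is not monotonic \citep{BBPS}. \citet{ALLSV} showed that it also violates \emph{ranked population consistency} (RPC). This axiom applies when the outcomes of two elections rank their best-funded candidates in the same way, and it places the share of each such candidate in the joint election between its two original shares. Their main theorem states that the \emph{maximum payment rule} ($\MP$) satisfies monotonicity, RPC, $2$-AFS, and $\Theta(\log n)$-core. They also found a rule with RPC and $\frac32$-AFS, but proved that within their class of sequential payment rules, any improvement over $\MP$ destroys monotonicity.

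\paragraph{Contributions}
We show that both ratios can be improved outside of this class. For every fixed $\varepsilon>0$, our \emph{level payment rule} ($\LPR$) satisfies monotonicity, RPC, $(\frac32+\varepsilon)$-AFS, and $O(\log\log n)$-core (Theorem~\ref{thm:main}). Like $\MP$, it also satisfies the ordinal variant of RPC mentioned by \citet{ALLSV}, which asks that the joint election preserve the common top part of the rankings. We call this variant \emph{ordinal population consistency} (OPC).

The main obstacle is one of information. To approximate the core well, we want a voter's payments to depend on the utility he has already received. To prove RPC, we want them to depend only on his ballot and on the \emph{ranking} of the candidates funded so far. We reconcile the two by writing the approximate shares into the ranking: whenever the payments fall below the next threshold of a geometric sequence, the rule creates a tie between two candidates, and there are no other ties.

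Our second result is that the new core ratio is asymptotically optimal under the two consistency axioms. Every rule that satisfies RPC and OPC has a core ratio of $\Omega(\log\log n)$ when there are sufficiently many candidates (Theorem~\ref{thm:lower}). This needs neither monotonicity nor any symmetry assumption. Hence, the best ratio under RPC and OPC is $\Theta(\log\log n)$, with or without monotonicity.

The improvement has a price. Under $\MP$, each voter's part of the budget goes to candidates he approves (decomposability), and a unique unanimously approved candidate gets everything (unanimity). $\LPR$ has neither property. A variant, $\ULPR$, regains unanimity with $(\frac85+\varepsilon)$-AFS (Theorem~\ref{thm:unanimous}), but we do not regain decomposability. Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{@{}lcccccc@{}}
\toprule
& Monotonic & RPC & Unanimous & Decomposable & $\alpha$-AFS & $\alpha$-core\\
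\midrule
Nash & no & no & yes & yes & $1$ & $1$\\
$\MP$ & yes & yes & yes & yes & $2$ & $\Theta(\log n)$\\
$\frac13$-$\mathsf{MSP}$ & no & yes & no & yes & $3/2$ & $O(\log n)$\\
\midrule
$\LPR_0$ & yes & yes & no & no & $3/2$ & $O(\log n)$\\
$\LPR_\delta$ & yes & yes & no & no & $3/2+\varepsilon$ & $\Theta(\log\log n)$\\
$\ULPR_\delta$ & yes & yes & yes & no & $8/5+\varepsilon$ & $\Theta(\log\log n)$\\
\bottomrule
\end{tabular}
\caption{Known guarantees \citep[see][]{ALLSV} and new ones (last three rows). The constant $\delta>0$ is chosen depending on $\varepsilon$.}
\label{tab}
\end{table}

\paragraph{Related Work}
The model is due to \citet{BMS}, and AFS and the core were studied in it by \citet{ABM}. $\MP$ repeatedly gives the budget of all remaining supporters to the candidate with the most such supporters. It appeared earlier as majoritarian portioning \citep{SG,BGPSW}. More recently, \citet{GY} obtained it as a limit of the method of equal shares, and \citet{ALV} determined its incentive ratio. We are not aware of an earlier monotonic rule with RPC that improves on either of its fairness ratios.

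Several of our ingredients have precedents. Our voters pay two thirds of their base budget to their first funded candidate and one third to their second. This is the $\frac13$-additive schedule of \citet[Remark~5]{ALLSV}, who noted that it gives $\frac32$-AFS and is monotonic in the absence of singleton ballots. We bound the core ratio through proportional fairness, following \citet{EKPS}. Weighting voters inversely to their current utility and bounding the expenditure by a telescoping logarithm is familiar from online allocation, in particular from the set-aside greedy algorithm of \citet{BGHJMS}. Finally, our lower bound uses layers of increasingly fine voter groups, as does the lower bound of \citet{ALLSV} for $\MP$, and the passage to a spread subfamily that is standard in work on the sunflower lemma \citep{ALWZ}.

\section{Model and Axioms}

We write $[t]=\{1,\dots,t\}$, and $\log$ has base $2$. An election has a finite set $N\subseteq\mathbb N$ of $n\ge1$ voters and a set $C$ of $m\ge2$ candidates with a fixed (lexicographic) order. A \emph{profile} $\A$ specifies a non-empty ballot $A_i\subseteq C$ for every $i\in N$, and $N_x$ is the set of voters who approve $x$. The union of two voter-disjoint profiles over $C$ is $\A+\A'$. A \emph{distribution} is a map $p\colon C\to[0,1]$ with $\sum_x p(x)=1$, and it gives voter $i$ the utility $u_i(p)=\sum_{x\in A_i}p(x)$. We use the same notation for non-negative maps with a smaller sum. A \emph{distribution rule} $f$ returns a distribution $f(\A)$ for every election, and $f(\A,x)$ is the share of $x$.

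\subsection{Monotonicity}

\begin{definition}
A rule $f$ is \emph{monotonic} if $f(\A',x)\ge f(\A,x)$ whenever $\A'$ arises from $\A$ by adding $x$ to one ballot.
\end{definition}

\subsection{Population Consistency}

The \emph{prefix} ${\succsim^p}|_x$ of a distribution $p$ at a candidate $x$ is the set $\{y\colon p(y)\ge p(x)\}$, weakly ordered by the shares.

\begin{definition}
Consider all candidates $x$ and voter-disjoint profiles $\A,\A'$ with ${\succsim^{f(\A)}}|_x={\succsim^{f(\A')}}|_x$. The rule $f$ satisfies
\begin{itemize}
\item \emph{RPC} if $f(\A+\A',x)$ always lies weakly between $f(\A,x)$ and $f(\A',x)$, and
\item \emph{OPC} if always ${\succsim^{f(\A+\A')}}|_x={\succsim^{f(\A)}}|_x$.
\end{itemize}
\end{definition}

Both conditions come from \citet[Section~2.2]{ALLSV}, who observe that their results hold for either one.

\subsection{Fairness}

\begin{definition}
Let $\alpha\ge1$. A distribution $p$ satisfies
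\begin{itemize}
\item \emph{$\alpha$-AFS} if $\sum_{i\in S}u_i(p)\ge\frac{|S|^2}{\alpha n}$ for all $x\in C$ and $S\subseteq N_x$, and
\item \emph{$\alpha$-core} if there are no $S\subseteq N$ and distribution $q$ such that $\frac{|S|}{n}u_i(q)\ge\alpha u_i(p)$ for all $i\in S$, with at least one strict inequality.
\end{itemize}
A rule satisfies these properties if all its outcomes do.
\end{definition}

If all utilities are positive, let $\PF_x(p)=\frac1n\sum_{i\in N_x}1/u_i(p)$. The following fact is known \citep{EKPS}.

\begin{proposition}\label{prop:pf}
If $\PF_x(p)\le\alpha$ for all $x\in C$, then $p$ satisfies $\alpha$-core.
\end{proposition}
\begin{proof}
A violation $(S,q)$ would give $\alpha<\frac1n\sum_{i\in S}\frac{u_i(q)}{u_i(p)}\le\sum_x q(x)\PF_x(p)\le\alpha$.
\end{proof}

\section{Level Payment Rule}

Our rule processes the candidates in decreasing order of their eventual shares. Voters spend most of their budget on their first two approved candidates, which secures the AFS guarantee. Small extra payments for later candidates secure the core guarantee.

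Fix a rational $\delta\in(0,\frac1{80}]$. For integers $\ell\ge0$, let
\[
\lambda=1-17\delta>\tfrac34,\qquad \tau_\ell=\delta2^{-\ell},\qquad \eta_\ell=\frac{\delta}{2\lceil\log(\ell+2)\rceil}.
\]
The \emph{levels} are the integers $0,\dots,L$ for which $\tau_\ell\ge4/m$. If $\delta<4/m$, there are none. The rule has an opening round, then rounds at levels $0,\dots,L$, and then closing rounds. When there are levels, the candidate of the opening round counts as processed at level $0$.

At the start of a round, we associate the following quantities with voter $i$.
\begin{itemize}
\item His \emph{base willingness} $b_i$ is $2\lambda/3$ if he approves no processed candidate, $\lambda/3$ if he approves exactly one, and $0$ otherwise.
\item His \emph{recorded utility} $v_i$ is obtained by adding $\tau_\ell$ for every approved candidate that was processed at a level $\ell$. If $v_i>0$, his \emph{entry level} $t_i$ is the level of the first such candidate. He is \emph{active} if $0<v_i<(t_i+1)^2\tau_{t_i}$.
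\item His \emph{extra willingness} in a round at level $\ell$ is $e_i=\eta_{t_i}\tau_\ell/(v_i+\tau_\ell)$ if he is active. In all other cases, including the opening and closing rounds, $e_i=0$.
\end{itemize}
The \emph{score} of an unprocessed candidate $x$ is $\Pi(x)=\frac1n\sum_{i\in N_x}(b_i+e_i)$. We denote the maximal score in the current round by $M$ and call the lexicographically first maximizer the \emph{leader}. Candidates receive \emph{values} as follows.
\begin{enumerate}[label=(\roman*)]
\item The \emph{opening round} processes the leader with value $M+\delta$.
\item For $\ell=0,\dots,L$: as long as $M\ge\tau_\ell$, a \emph{regular round} processes the leader with value $M$. Once $M<\tau_\ell$, a \emph{marker round} processes the two lexicographically first unprocessed candidates, each with value $\tau_\ell$. This is the last round at level $\ell$.
\item The remaining $m'$ candidates are processed in $m'$ \emph{closing rounds}. Each processes the leader with value $M-E/m'$, where $E$ is defined below.
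\end{enumerate}
If $x$ is processed in round $k(x)$, its \emph{raw share} is
\[
g(x)=\mathrm{value}(x)+\frac{17\delta}{m}+\delta2^{-k(x)}.
\]
The term $E$ balances the budget. Let $\beta(x)=\frac1n\sum_{i\in N_x}b_i$ be the base payment to $x$ when it is processed. For this purpose only, the two candidates of a marker round are handled one after the other, with the $b_i$ updated in between. With $X$ denoting the candidates processed before the closing rounds, we set
\[
E=\sum_{x\in X}\bigl(\mathrm{value}(x)-\beta(x)\bigr)+\sum_{x\in C}\delta2^{-k(x)}.
\]
This number is known when the closing rounds begin, because each of them processes one candidate.

Finally, let $\sigma$ be the fraction of voters with singleton ballots, who never make a second base payment. The rule $\LPR_\delta$ gives every candidate its raw share and adds $\lambda\sigma/3$ to the share of the opening candidate.

\begin{example}
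To illustrate the base payments, take the limiting case $\delta=0$, which has no levels, and the profile
\[
3\colon\{a,b\}\qquad 2\colon\{a\}\qquad 2\colon\{b,c\}\qquad 2\colon\{c\}.
\]
Candidate $a$ opens with score $\frac{10}{27}$. The scores of $b$ and $c$ are then $\frac7{27}$ and $\frac8{27}$, so $c$ is next, and $b$ follows with $\frac5{27}$. The singleton ballots leave $\frac4{27}$, which raises the share of $a$ to $\frac{14}{27}$.
\end{example}

We first collect the basic properties of the construction.

\begin{proposition}\label{prop:basic}
$\LPR_\delta$ is a well-defined distribution rule, and the following claims hold.
\begin{enumerate}[label=(\arabic*)]
\item Raw shares strictly decrease from each round to the next.
\item A candidate processed in a round with maximal score $M$ has a raw share of at least $M+\delta/m$. If it is processed at level $\ell$, its raw share is also at least $\tau_\ell$.
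\end{enumerate}
\end{proposition}

\begin{proof}
We begin with the extra payments. Consider a voter $i$ with entry level $t$ and the regular rounds in which he is active and approves the leader. Such a round at level $\ell$ raises his recorded utility from some $v$ to $v+\tau_\ell$, and $e_i\le\eta_t\ln\frac{v+\tau_\ell}{v}$. The intervals $[v,v+\tau_\ell)$ are disjoint and contained in $[\tau_t,(t+2)^2\tau_t]$. Hence, his extra willingness sums over these rounds to at most $2\eta_t\ln(t+2)\le\delta$.

The values of the regular rounds therefore sum to at most $\lambda+\delta\le1$. Each is at least $4/m$, so there are at most $m/4$ regular rounds. If there are levels, then $L+1\le2^L\le\delta m/4$, so the opening and marker rounds process at most $3(L+1)\le m/4$ candidates. These bounds hold at every point of the run. Thus, the rule never runs out of candidates and $m'\ge m/2$. Without levels, $m'=m-1\ge m/2$ as well.

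Next, all terms of $E$ are non-negative, as $\beta(x)\le M<\tau_\ell$ in a marker round. The opening round contributes $\delta$ to the first sum, the regular rounds at most $\delta$, and the marker rounds at most $2\sum_\ell\tau_\ell\le4\delta$. The second sum is at most $2\delta$. So $0\le E/m'\le16\delta/m$, which gives (2).

The base payments total $\lambda-\lambda\sigma/3$, and $M=\beta(x)$ for the leader $x$ of a closing round. By the choice of $E$, the raw shares sum to $\lambda-\lambda\sigma/3+17\delta=1-\lambda\sigma/3$. Hence, the rule returns a distribution.

For (1), we note that $b_i+e_i$ never increases. Indeed, when $v_i$ first becomes positive, $b_i$ drops by at least $\lambda/3$, while $e_i\le\delta<\lambda/3$. Afterwards, $b_i$ and $\tau_\ell$ can only decrease, $v_i$ can only increase, and an inactive voter stays inactive. Consequently, $M$ never increases. The values are $M+\delta$ in the opening round, $\max\{M,\tau_\ell\}$ in the subsequent rounds at level $\ell$, and $M-E/m'$ in the closing rounds. They thus never increase, and the term $\delta2^{-k(x)}$ makes the decrease of the raw shares strict.
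\end{proof}

For fixed $\delta$, the rule clearly runs in polynomial time. We now prove our main result.

\begin{theorem}\label{thm:main}
For every rational $\delta\in(0,\frac1{80}]$, $\LPR_\delta$ satisfies:
\begin{enumerate}[label=(\arabic*)]
\item Monotonicity.
\item RPC and OPC.
\item $\frac{3}{2-34\delta}$-AFS and $\bigl(\frac4\delta\log\log(8n)+\frac4{\delta^2}\bigr)$-core.
\end{enumerate}
In particular, for every fixed $\varepsilon>0$, a suitable $\delta$ gives $(\frac32+\varepsilon)$-AFS and $O(\log\log n)$-core.
\end{theorem}

\begin{proof}
Call the sequence of sets processed in the rounds so far the \emph{history}. The marker rounds are exactly the rounds that process two candidates. Hence, the history determines whether the next round is the opening round, a round at a particular level, or a closing round. Given the history, $b_i$ and $e_i$ depend only on which processed candidates voter $i$ approves.

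\medskip\noindent\textbf{Monotonicity:}
Let $\A'$ arise from $\A$ by adding $x$ to one ballot, and let $g'$ and $g$ be the raw shares. As long as the two runs have the same history and $x$ is unprocessed, the score of $x$ is weakly larger under $\A'$ and all other scores coincide. If such a round does not process $x$ under $\A'$, it processes the same set under $\A$: a leader other than $x$ under $\A'$ is also the leader under $\A$ with the same score, and a marker round under $\A'$ is also one under $\A$.

Thus, if $x$ is processed in round $j$ under $\A'$, the histories agree before round $j$, and $x$ is processed in round $j$ or later under $\A$. The value assigned in round $j$ is $M+\delta$, $\max\{M,\tau_\ell\}$, or $M-E/m'$, with the same formula in both runs. In the last case, $E$ is also the same, as it depends only on the history and the approvals of processed candidates. Since $M$ is weakly larger under $\A'$, $g'(x)$ is at least the raw share assigned in round $j$ under $\A$. By Proposition~\ref{prop:basic}(1), $g'(x)\ge g(x)$.

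This proves the claim unless $x$ is the opening candidate under $\A$. In that case, it also opens under $\A'$. Its raw share rises by $\frac{2\lambda}{3n}$, while $\lambda\sigma/3$ falls by at most $\frac{\lambda}{3n}$.

\medskip\noindent\textbf{Population consistency:}
Let $\A$ and $\A'$ be voter-disjoint profiles with $n$ and $n'$ voters whose outcomes have the same prefix at $x$. By Proposition~\ref{prop:basic}(1), the classes of candidates with equal shares, from top to bottom, are exactly the sets processed in rounds $1,2,\dots$. So both runs have the same history up to and including the round $k$ that processes $x$.

We show by induction that the first $k$ rounds for $\A+\A'$ have this history, too. Given a common history, each score in $\A+\A'$ is the average of the scores in $\A$ and $\A'$ with weights $\frac n{n+n'}$ and $\frac{n'}{n+n'}$. Hence, a common leader for $\A$ and $\A'$ is the leader for $\A+\A'$, and its score is at least $\tau_\ell$ if this holds in both profiles. Likewise, if all scores are below $\tau_\ell$ in both profiles, they are so in $\A+\A'$, and the marker round takes the same two candidates. This completes the induction and proves OPC.

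Once the first $k$ rounds are fixed, the share of $x$ is the average over all voters of a fixed function of their ballots. Indeed, this holds for constants, scores, base payments, and $\sigma$, and hence also for $E$ if round $k$ is a closing round. The share of $x$ in $\A+\A'$ is therefore the weighted average of its shares in $\A$ and $\A'$, which proves RPC.

\medskip\noindent\textbf{AFS and core:}
We prove both bounds for the raw shares $g$. This suffices, by Proposition~\ref{prop:pf}, because the final shares are weakly larger.

\medskip\noindent\textbf{Claim 1: $\sum_{i\in S}u_i(g)\ge\frac{2\lambda}{3}\cdot\frac{|S|^2}{n}$ for all $x\in C$ and $S\subseteq N_x$.}

Let $s=|S|$, and list the candidates $y_1,\dots,y_j=x$ in the order of processing, up to $x$. Define $c_h=\sum_{r<h}|S\cap N_{y_r}|$ and $F(c)=\max\{2s-c,0\}$. A voter who approves $a$ processed candidates has $b_i\ge\lambda(2-a)/3$. So, at the start of the round of $y_h$, the score of $x$ is at least $\frac{\lambda}{3n}F(c_h)$. By Proposition~\ref{prop:basic}(2), the same bound holds for $g(y_h)$. As $F$ is non-increasing,
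\[
\sum_{i\in S}u_i(g)\ge\frac\lambda{3n}\Bigl(\sum_{h<j}(c_{h+1}-c_h)F(c_h)+sF(c_j)\Bigr)
\ge\frac\lambda{3n}\Bigl(\int_0^{c_j}F(c)\,dc+sF(c_j)\Bigr).
\]
The last bracket equals $2s^2$ if $c_j\ge2s$, and $2s^2+c_j(s-c_j/2)\ge2s^2$ otherwise.

\medskip\noindent\textbf{Claim 2: $\PF_x(g)\le\frac4\delta\log\log(8n)+\frac4{\delta^2}$ for all $x\in C$.}

If there are no levels, then $g(x)\ge\delta/m>\delta^2/4$. If $x$ is processed at level $0$, then $g(x)\ge\delta$. In both cases, the claim follows from $\PF_x(g)\le1/g(x)$.

Otherwise, let $\ell$ be the largest level with $\ell\le\lceil\log n\rceil$ whose marker round strictly precedes the round of $x$. For each $j\le\ell$, we have $\Pi(x)<\tau_j$ at the start of the marker round of level $j$. Voters with $v_i=0$ have $b_i>\frac12$, so at that moment
\begin{equation}\label{eq:uncovered}
|\{i\in N_x\colon v_i=0\}|<2n\tau_j.
\end{equation}
We split $N_x$ into three groups according to the state at the start of the marker round of level $\ell$, and we bound their contributions to $\PF_x(g)$. Note that $u_i(g)\ge v_i$ by Proposition~\ref{prop:basic}(2).

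\emph{Voters with $v_i=0$.} If $\ell=\lceil\log n\rceil$, there are none by \eqref{eq:uncovered}. Otherwise, either $x$ is processed at level $\ell+1$ and $g(x)\ge\tau_\ell/2$, or $\ell=L$ and $g(x)\ge\delta/m>\delta\tau_\ell/8$. By \eqref{eq:uncovered}, this group contributes at most $16/\delta$.

\emph{Active voters.} They satisfy $t_i\le\ell$ and $v_i\ge\tau_\ell$, so $e_i\ge\eta_\ell\tau_\ell/(2u_i(g))$. Since $\Pi(x)<\tau_\ell$, they contribute at most $2/\eta_\ell$.

\emph{Voters with $v_i\ge(t_i+1)^2\tau_{t_i}$.} Those with $t_i=0$ contribute at most $1/\delta$. Those with $t_i=t\ge1$ had $v_i=0$ at the start of the marker round of level $t-1$. By \eqref{eq:uncovered}, there are fewer than $4n\tau_t$ of them, so they contribute at most $4/(t+1)^2$. These bounds sum over $t\ge1$ to less than $3$.

Because $\ell+2\le\log(8n)$, we have $2/\eta_\ell\le\frac4\delta(\log\log(8n)+1)$. In total, $\PF_x(g)\le\frac4\delta\log\log(8n)+\frac{21}\delta+3$, and $\frac{21}\delta+3\le\frac4{\delta^2}$.
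\end{proof}

\begin{remark}
The constants in our core bound are large. However, $\alpha$-AFS implies $\alpha(1+\log n)$-core \citep[Section~2.3]{ALLSV}. For $\varepsilon<\frac12$, our guarantee is thus below the bound of $2(1+\log n)$ proved for $\MP$ for every $n$.
\end{remark}

\begin{remark}
The rule $\LPR_0$ from the example satisfies monotonicity, RPC, and $\frac32$-AFS, and hence $O(\log n)$-core. Its raw shares decrease only weakly, which is enough for the proofs of monotonicity and Claim~1. For RPC, we need that the prefix determines the history. If $y$ is processed directly before $y'$ and both get the same share, then both had maximal score in the round of $y$. So candidates with equal shares are processed in lexicographic order, and the proof above applies.
\end{remark}

A rule is \emph{unanimous} if it gives the whole budget to $x$ whenever $x$ is the only candidate approved by everyone. Starting with one step of $\MP$ restores this property. The construction and the proof are in the appendix.

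\begin{theorem}\label{thm:unanimous}
For every fixed $\varepsilon>0$, there is a polynomial-time rule for elections with $m\ge3$ candidates that satisfies unanimity, monotonicity, RPC, OPC, $(\frac85+\varepsilon)$-AFS, and $O(\log\log n)$-core.
\end{theorem}

\section{A Matching Lower Bound}

We now show that RPC and OPC together force a doubly logarithmic loss. The idea is to merge copies of one election that agree on their well-funded candidates but name most other candidates differently. Consistency then restricts the shares of the candidates common to all copies, while every other candidate serves only one copy.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$. Every distribution rule that satisfies RPC and OPC violates $(c_0\log\log n)$-core on some profile with at most $n$ voters and a sufficiently large number of candidates.
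\end{theorem}

\begin{proof}
Let $T$ be a power of two such that $\alpha=\ln(T/4)/700\ge1$, and let $K=T^3$. Suppose that $f$ satisfies RPC and OPC, and that it satisfies $\alpha$-core on all profiles with at most $2T^{3T+2}$ voters. We derive a contradiction. The theorem follows by taking the largest such $T$ with $2T^{3T+2}\le n$, for which $\ln T=\Theta(\log\log n)$.

We start with a template election whose candidates we call \emph{roles}. It has $2T$ blocks of $K^T$ voters each, so $n_0=2TK^T$ voters in total.
\begin{itemize}
\item For $j\in[T]$, \emph{party block} $j$ is split into $K^j$ parties of equal size. Each party approves a single role, which nobody else approves.
\item For $j\in[T]$, \emph{grid block} $j$ is split into $K^j$ \emph{cells} of equal size. For every choice of one cell from each grid block, there is a role approved by exactly these $T$ cells.
\end{itemize}
Let $R$ be the set of roles and $C=R\times[Q]$, where $Q$ is a large integer that depends only on $T$. A \emph{naming} $\omega\in[Q]^R$ turns the template into a profile $\A^\omega$ over $C$ by replacing each role $r$ with $(r,\omega_r)$. All other candidates are approved by nobody. We also fix infinitely many disjoint electorates of size $n_0$, each identified with the voters of the template.

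\medskip\noindent\textbf{Step 1: Choosing a prefix and a coalition.}

Fix an electorate and a naming $\omega$, and let $p=f(\A^\omega)$. Let $\theta_j$ be the smallest share among the $K^j$ candidates of party block $j$, and let $\theta_0=\infty$. Applying $\alpha$-core to each party and using $\alpha\le T/2$ gives
\[
T^{-2}K^{-j}\le\theta_j\le K^{-j},\qquad\text{and hence}\qquad\theta_j\le\theta_{j-1}/T.
\]
Let $w_j$ be the total share of the candidates $x$ with $\theta_j\le p(x)<\theta_{j-1}$. Choose $\ell\in\{0,\dots,T\}$ to minimize $W(\ell)=w_1+\dots+w_\ell-2\ell/T$. From $-2\ell/T\le W(\ell)\le W(T)\le-1$, we get $\ell\ge T/2$. From $W(\ell)\le W(j-1)$, we get
\begin{equation}\label{eq:window}
w_j+\dots+w_\ell\le2(\ell-j+1)/T\qquad\text{for all }j\in[\ell].
\end{equation}
Let $H=\{x\colon p(x)\ge\theta_\ell\}$. At most $1/\theta_{\ell-1}$ candidates have a share of at least $\theta_{\ell-1}$, so $|H|\theta_\ell\le w_\ell+\theta_\ell/\theta_{\ell-1}\le3/T$.

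For $j\in[\ell-1]$, let $a_j$ be the smallest power of two with $a_j\ge\ell-j+1$, and let $k_j=K^j/(2a_j)$. At most $T^2K^{j-1}\le K^j/2$ candidates have a share of at least $\theta_{j-1}$, and each candidate is approved by at most one cell of grid block $j$. Thus, at least $K^j/2$ cells of this block approve none of these candidates. By \eqref{eq:window}, the utilities that these cells derive from $H$, counted once per cell, sum to at most $2a_j/T$. We \emph{select} the $k_j$ cells among them with the least such utility. Their average utility from $H$ is at most $4a_j/(TK^j)=2/(Tk_j)$.

Let $S$ be the set of voters in selected cells, and write $k(i)=k_j$ if $i\in S$ lies in grid block $j$. Then
\begin{equation}\label{eq:prefix}
\frac1{|S|}\sum_{i\in S}k(i)\sum_{x\in A_i\cap H}p(x)\le\frac2T.
\end{equation}
Moreover, $|S|=\sum_{j<\ell}k_jK^{T-j}$, so
\begin{equation}\label{eq:size}
\frac{|S|}{n_0}=\sum_{j<\ell}\frac1{4Ta_j}\ge\frac1{8T}\sum_{a=2}^{\ell}\frac1a\ge\frac{\ln(T/4)}{8T}.
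\end{equation}

The numbers $k_1\le\dots\le k_{\ell-1}$ are powers of two, so they all divide $k_{\ell-1}$. Number the selected cells of grid block $j$ from $0$ to $k_j-1$. For each $s\in[k_{\ell-1}]$, take the role given by selected cell number $s\bmod k_j$ in every grid block $j<\ell$ and by the first cell in every other grid block. This yields a set $P$ of $k_{\ell-1}$ distinct roles, and each $i\in S$ approves exactly a $1/k(i)$ fraction of $P$. As $|P|\theta_\ell\le1/K\le1/T$, the number $d=|H|+|P|$ satisfies
\begin{equation}\label{eq:small}
d\,\theta_\ell\le4/T.
\end{equation}

\medskip\noindent\textbf{Step 2: Finding compatible copies.}

List $H$ in decreasing order of shares. The \emph{type} of an electorate and a naming consists of $\ell$, the selected cells (which determine $P$), the length of the list, its ties, and the role and the integer $\lfloor\log p(x)\rfloor$ of each entry $x$. All shares in $H$ are at least $T^{-2}K^{-T}$, so the number of types is at most some $c$ that does not depend on $Q$. We choose $Q>\max\{c,T|R|\}^2$.

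The \emph{signature} consists of the type and $d$ names in $[Q]$, namely the second coordinates of the entries of the list and the values $\omega_r$ for $r\in P$. Each electorate induces a map from namings to signatures, and there are finitely many such maps. We fix $T$ electorates that induce the same map.

By the pigeonhole principle, applied first to the type and then to the names, there is a set $\Omega$ of at least $Q^{|R|-d}/c$ namings with a common signature. Choose an inclusion-maximal set $Z\subseteq R$ for which there is an $\Omega'\subseteq\Omega$ whose members agree on $Z$ and with $|\Omega'|\ge|\Omega|Q^{-|Z|/2}$. Such a set exists because $Z=\emptyset$ qualifies. All members of $\Omega$ agree on $P$, so $P\subseteq Z$. Further, $|\Omega'|\le Q^{|R|-|Z|}$ implies $Q^{|Z|/2}\le cQ^d<Q^{d+1/2}$, and therefore $|Z|\le2d$.

By the maximality of $Z$, for each role $r\notin Z$, every name is used for $r$ by less than a $Q^{-1/2}$ fraction of $\Omega'$. Since $T|R|Q^{-1/2}<1$, we can greedily pick $\omega^1,\dots,\omega^T\in\Omega'$ that differ pairwise at every role outside $Z$.

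\medskip\noindent\textbf{Step 3: The merged election violates $\alpha$-core.}

Let $\A^*=\A^{\omega^1}+\dots+\A^{\omega^T}$, where the summands use our $T$ electorates. This profile has $Tn_0=2T^{3T+2}$ voters. Let $p^*=f(\A^*)$. From now on, $p$ and $\theta_\ell$ refer to the first summand.

The outcomes of all summands have the same weakly ordered prefix $H$, and their shares on $H$ agree up to a factor of $2$. We add the summands one at a time. By OPC, every partial sum has the prefix $H$, so RPC applies to all $x\in H$ in every step. It follows that
\[
p^*(x)\le2p(x)\quad\text{for }x\in H,\qquad p^*(x)<\min_{y\in H}p^*(y)\le2\theta_\ell\quad\text{for }x\notin H.
\]

Let $S^*$ consist of the $T$ copies of $S$, and let $U=\frac1{|S^*|}\sum_{i\in S^*}k(i)u_i(p^*)$. Within one copy of $S$, the weights $k(i)$ of the supporters of any candidate sum to at most $\sum_{j<\ell}k_jK^{T-j}=|S|$. Hence, a candidate $x$ that has supporters in $t$ summands contributes at most $p^*(x)t/T$ to $U$. Call the candidates $(r,\omega^1_r)$ with $r\in Z$ \emph{common}. We distinguish three kinds of candidates.
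\begin{itemize}
\item The common candidates in $H$ have the same supporters in every copy. By \eqref{eq:prefix}, they contribute at most $4/T$.
\item The common candidates outside $H$ contribute at most $2\theta_\ell|Z|\le16/T$, by \eqref{eq:small}.
\item Every other candidate has supporters in at most one summand, so these candidates together contribute at most $1/T$.
\end{itemize}
Thus, $U\le21/T$, and the set $S'$ of voters $i\in S^*$ with $k(i)u_i(p^*)\le42/T$ contains at least half of $S^*$.

Let $q$ be the uniform distribution on the common candidates with roles in $P$. Then $u_i(q)=1/k(i)$ for all $i\in S^*$. By \eqref{eq:size}, every $i\in S'$ satisfies
\[
\frac{|S'|}{Tn_0}\,u_i(q)\ge\frac{\ln(T/4)}{16T\,k(i)}=\frac{700\alpha}{16T\,k(i)}>\frac{42\alpha}{T\,k(i)}\ge\alpha\,u_i(p^*).
\]
So $p^*$ violates $\alpha$-core, which is the desired contradiction.
\end{proof}

\section{Conclusion}

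Monotonicity and ranked population consistency are compatible with $(\frac32+\varepsilon)$-AFS and $O(\log\log n)$-core. For an unrestricted number of candidates, the latter bound is asymptotically optimal among rules that satisfy both RPC and OPC.

We leave three questions open. First, does Theorem~\ref{thm:lower} hold under RPC alone? Second, can a rule with RPC have an AFS ratio below $\frac32$? Third, can a decomposable rule that satisfies monotonicity and RPC improve on $\MP$?

\appendix
\section{Omitted Proof from Section 3}

\begin{proof}[Proof of Theorem~\ref{thm:unanimous}]
Fix a rational $\delta\in(0,\frac1{80}]$ and let $\kappa=10\delta$. Given $\A$, let $z$ be the lexicographically first candidate with the most approvals, and let $a=|N_z|/n$. If $a=1$, the rule $\ULPR_\delta$ gives everything to $z$, so it is unanimous. Otherwise, let $\B$ be the profile of the voters outside $N_z$ over $C\setminus\{z\}$. Let $g$ be the raw shares of $\LPR_\delta$ for $\B$, and let $\sigma$ be the fraction of singleton ballots in $\B$. The rule returns the distribution
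\[
p(x)=(1-\kappa)(1-a)g(x)\quad\text{for }x\ne z,\qquad
p(z)=a+(1-a)\bigl(\kappa+(1-\kappa)\lambda\sigma/3\bigr).
\]
Since $\B$ has at least two candidates, its largest raw share is at most $\frac a{1-a}+\delta+\frac{17\delta}2+\frac\delta2=\frac a{1-a}+\kappa$. Hence, for all $x\neq z$,
\begin{equation}\label{eq:top}
p(x)<a+\kappa(1-a)\le p(z).
\end{equation}
This also holds if $a=1$. Moreover, for fixed $z$, the share $p(z)$ is the average over all voters of a fixed function of their ballots. This function is at most $1$, and it equals $1$ on ballots containing $z$.

\medskip\noindent\textbf{Monotonicity:}
Add $x$ to a ballot. If $x=z$, it remains the first candidate, and its share weakly increases by the last observation. If $x\ne z$ and $z$ remains the first candidate, then $\B$ is unchanged or gains an approval for $x$, and we showed in Theorem~\ref{thm:main} that raw shares are monotonic. If $x$ replaces $z$, it is approved by a fraction $a'\ge a$ of the voters. By \eqref{eq:top}, its new share is at least $a'+\kappa(1-a')\ge a+\kappa(1-a)>p(x)$.

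\medskip\noindent\textbf{Population consistency:}
Suppose that two voter-disjoint profiles have the same prefix at $x$. By \eqref{eq:top}, they have the same first candidate $z$, and so does their union. The share of $z$ in the union is the weighted average of its two shares, which settles the case $x=z$.

Now let $x\ne z$. If $a=1$, the second class of the ranking contains $m-1\ge2$ candidates, whereas it is a singleton if $a<1$. So either $a=1$ in both profiles, in which case all three outcomes coincide, or $a<1$ in both. In the latter case, the raw shares of the two residual profiles have the same prefix at $x$. By the proof of Theorem~\ref{thm:main}, their union has this prefix as well, and the raw share of $x$ is averaged with weights proportional to the sizes of the residual profiles. Hence, $p(x)$ is averaged with weights proportional to the sizes of the full profiles. This gives OPC and RPC.

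\medskip\noindent\textbf{AFS and core:}
The case $a=1$ is trivial, so let $a<1$. Let $S\subseteq N_x$ have $s$ members, of whom $t$ lie outside $N_z$, and let $\gamma=2\lambda(1-\kappa)/3$. Every voter in $N_z$ has utility at least $a\ge s/n$. Applying Claim~1 to $\B$ for the other $t$ voters yields
\[
\sum_{i\in S}u_i(p)\ge\frac{(s-t)s+\gamma t^2}{n}\ge\Bigl(1-\frac1{4\gamma}\Bigr)\frac{s^2}n.
\]
The factor on the right tends to $\frac58$ as $\delta\to0$, so a small enough $\delta$ gives $(\frac85+\varepsilon)$-AFS.

Finally, the voters in $N_z$ contribute at most $1$ to $\PF_x(p)$. The other voters contribute nothing if $x=z$, and otherwise $\PF_x(g)/(1-\kappa)$, where $\PF_x(g)$ is computed in $\B$. Claim~2 and Proposition~\ref{prop:pf} therefore give $O(\log\log n)$-core.
\end{proof}

\end{document}
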